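# AUTOCONJUGATE FUNCTIONS FOR NONSYMMETRIC DUALITIES

Claude

*Autonomous unpublished manuscript*

We determine which order reversing isomorphisms of the set of closed proper convex functions on $\mathbb R^n$ have a fixed point, and which have exactly one. The main tool is an interpolation theorem: such a function $p$ majorises a fixed point if and only if it majorises all its odd iterates. This theorem also holds in reflexive Banach spaces when $p$ is finite and continuous at some point. An example shows that the existence criterion does not extend to Hilbert space.

## 1. INTRODUCTION

Developing an idea of Krauss [**11**], Penot [**13**] and Svaiter [**16**] represented maximal monotone operators by functions equal to their conjugates. Explicit constructions were given in [**4, 14**], and such functions underlie the variational calculus of [**6**]. The abstract source of the representation is [**13**, Proposition 6]: if $p^D\leqslant p$, then some $q$ with $q^D=q$ lies between $p^D$ and $p$. Its proof uses the inequality $f^{DD}\leqslant f$, that is, the symmetry of the duality $D$. Symmetry holds in the application made there, and is also assumed in [**2, 12**]. Without it the proposition fails (Example 3).

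By results of Artstein-Avidan and Milman [**1**] and of Iusem, Reem and Svaiter [**10**], the order reversing isomorphisms of the closed proper convex functions on a reflexive space $X$ are the mappings

$$f^D(x)=\tau f^*(Ex+u)+\langle v,x\rangle+\beta, \tag{1}$$

where $E:X\to X^*$ is an isomorphism, $\tau>0$, $u,v\in X^*$ and $\beta\in\mathbb R$. Most of them are not symmetric. Iusem, Reem and Reich [**9**] began the classification of their fixed points; see [**15**] for the analogous question about sets. They found a quadratic solution for symmetric positive definite $E$ and proved its uniqueness under additional assumptions. They also gave examples with no solution and with infinitely many.

We settle interpolation, existence and uniqueness for all the mappings (1) when $X$ is finite dimensional.

- A closed proper convex function $p$ majorises a fixed point if and only if it majorises $p^D,\ p^{DDD},\ p^{DDDDD},\dots$ (Theorem 3).
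- A fixed point exists whenever $\tau\neq1$ or $v-u$ is in the range of $E-E^*$. In the remaining case there is one explicit obstruction (Theorem 7).
- Uniqueness is decided by linear algebra together with an arithmetic condition (Theorem 11). For instance, if $R$ is an orthogonal matrix, the equation $q=q^*\circ R$ has exactly one solution if and only if $-1$ is not a product of integer powers of the eigenvalues of $R$.

In reflexive spaces of infinite dimension we settle existence and uniqueness for symmetric $E$ (Corollary 13). We also construct, for every $\tau>0$, a mapping (1) on Hilbert space with no fixed point (Theorem 14). We do not obtain a general classification in infinite dimensions.

## 2. DUALITIES AND CONES

Throughout, $X\neq\{0\}$ is a real reflexive Banach space, $\Gamma(X)$ is the set of closed proper convex functions on $X$, and $D$ is given by (1). We define $E^*:X\to X^*$ by $\langle E^*x,y\rangle=\langle Ey,x\rangle$ and set $A:=E^{-1}E^*$. In matrix theory $A$ is called a cosquare ([**8**]).

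DEFINITION 1: A function $q:X\to\overline{\mathbb R}$ is *autoconjugate* if $q^D=q$.

Since $D$ exchanges the constants $\pm\infty$, autoconjugate functions belong to $\Gamma(X)$.

Suppose that $\tau=1$ and $v-u=(E-E^*)x_0$ for some $x_0$. Put $\ell:=Ex_0+u=E^*x_0+v$. Substitution in (1) shows that $q\mapsto q(x_0+\cdot)-\ell-\frac12(\langle \ell+v,x_0\rangle+\beta)$ is a bijection from the autoconjugate functions onto the solutions of

$$q=q^*\circ E. \tag{2}$$

We return to the general case and pass to cones. Let $V:=X\times\mathbb R\times\mathbb R$, with elements $z=(x,s,r)$. We write $s(z)$ for the middle coordinate, put $e:=(0,0,1)$, and define

$$B(z,z'):=rs'+\tau sr'-\tau\langle Ex+su,x'\rangle-s'\big(\langle v,x\rangle+\beta s\big). \tag{3}$$

Both $z\mapsto B(z,\cdot)$ and $z\mapsto B(\cdot,z)$ are isomorphisms of $V$ onto $V^*$. Hence there is a unique automorphism $T$ of $V$ with $B(Tz,z')=B(z',z)$. Explicitly, $Tz=(\bar x,\bar s,\bar r)$, where

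$$\bar s=s/\tau,\qquad \bar x=Ax+\bar sE^{-1}(v-u),\qquad \bar r=\tau r+\langle v,\bar x\rangle-\tau\langle u,x\rangle+\beta(\bar s-s). \tag{4}$$

The operator $T$ preserves $B$, and $Te=\tau e$, $s=B(e,\cdot)$. For $k\in\mathbb Z$ and $t,t'\in\mathbb R$ one has

$$B(T^kz,z')=B(T^{1-k}z',z), \tag{5}$$

$$B\big(T^k(z+te),z'+t'e\big)=B(T^kz,z')+t\tau^ks(z')+t'\tau^{1-k}s(z). \tag{6}$$

For $K\subset V$ let $K^\#:=\{z:B(z,z')\geqslant0\ \ \forall z'\in K\}$. For $f\in\Gamma(X)$ let $K_f$ be the closed convex cone generated by $\{(x,1,r):r\geqslant f(x)\}$. It contains $e$.

LEMMA 2. (a) *For every closed convex cone $K$ one has $K^{\#\#}=TK$.*

(b) *For $f\in\Gamma(X)$ one has $(K_f)^\#=K_{f^D}$.*

(c) *If $K=K^\#$ contains $e$ and a vector with $s>0$, then $K=K_q$ for an autoconjugate function $q$.*

PROOF: Since $B(z,y)=B(y,T^{-1}z)$, assertion (a) is the bipolar theorem.

A closed convex cone in $\{s\geqslant0\}$ is determined by its section $\{s=1\}$ when that section is nonempty. As $B(z,e)=\tau s(z)$, the cone $(K_f)^\#$ lies in $\{s\geqslant0\}$. By (3) its section is the epigraph of $f^D$. This proves (b).

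In (c) one has $K\subset\{s\geqslant0\}$ for the same reason, and $-e\notin K$ because $B(-e,\cdot)=-s$. The section of $K$ is thus a nonempty closed convex set which is stable under addition of $e$ and contains no vertical line. It is the epigraph of some $q\in\Gamma(X)$, and $q^D=q$ by (b). ∎

A subspace is *isotropic* if $B$ vanishes identically on it. If $TW=W$, the left and right orthogonals of $W$ coincide, and we denote them by $W^\perp$. The same terms apply on $X$ to the form $\langle E\cdot,\cdot\rangle$, for which $A$ plays the role of $T$.

## 3. INTERPOLATION

THEOREM 3. *Let $p\in\Gamma(X)$. Suppose that $X$ is finite dimensional, or that $p$ is finite and continuous at some point. Then there is an autoconjugate function $q\leqslant p$ if and only if $D^jp\leqslant p$ for every odd $j\geqslant1$. In that case $p^D\leqslant q\leqslant p$.*

The theorem follows from a statement about cones. Let $\mathcal G$ be a commutative group of automorphisms of $V$ which preserve $B$, with $T\in\mathcal G$. We call $S\subset V$ *admissible* if $B(gz,z')\geqslant0$ for all $z,z'\in S$ and $g\in\mathcal G$.

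PROPOSITION 4. *Let $S$ be admissible, with $B$ not identically zero on $S\times S$. Suppose that $V$ is finite dimensional or that $S$ has an interior point. Then $S$ is contained in a $\mathcal G$-invariant cone $K$ with $K^\#=K$.*

The appeal to Zorn's lemma is as in Barker and Foran [**3**], who treat a scalar product, and in [**13, 16**]. The new difficulty is that a whole orbit, possibly unbounded, must be added at each step.

PROOF: Let $K$ be a maximal admissible set containing $S$. The closed convex cone generated by $\mathcal GK$ is admissible, so $K$ is a closed convex invariant cone. Moreover $K\subset K^\#$ and $K^\#$ is invariant. For $a\in K^\#$ and $z\in K$, both $B(ga,z)$ and $B(gz,a)=B(g^{-1}Ta,z)$ are nonnegative. Maximality therefore gives

$$a\in K^\#,\quad B(ga,a)\geqslant0\ \ \forall g\in\mathcal G\qquad\Longrightarrow\qquad a\in K. \tag{7}$$

Suppose first that $K$ has an interior point $m$ and that $K\neq K^\#$. Some interior point of $K^\#$ lies outside $K$. The segment joining it to $m$ meets the boundary of $K$ at a point $a_0\in\operatorname{int}K^\#$. Choose $\varepsilon>0$ with $a_1:=a_0-2\varepsilon m\in K^\#$, and put $a:=a_0-\varepsilon m\in K^\#$. Then

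$$B(ga,a)=\tfrac12B(ga_0,a_1)+\tfrac12B(ga_1,a_0)+\varepsilon^2B(gm,m)\geqslant0 .$$

By (7), $a\in K$. Hence $a_0=a+\varepsilon m$ is interior to $K$, a contradiction.

Now let $V$ be finite dimensional. Put $W:=\operatorname{span}K$ and $L:=W\cap W^\perp$. By (7), $L\subset K$, so that $K^\#\subset L^\perp$. The form induced on $L^\perp/L$ is nondegenerate, and (7) passes to this quotient. We may thus assume that $L=\{0\}$. Then $B$ is nondegenerate on $W$, and $W\neq\{0\}$ by the assumption on $S$. In view of the first case it suffices to prove that $W^\perp=\{0\}$.

Let $m$ be interior to $K$ relative to $W$. Choose $\delta>0$ such that $m+h\in K$ whenever $h\in W$, $\|h\|\leqslant\delta$. Adding the inequalities $B(g(m\pm h),m\mp h')\geqslant0$, we get

$$B(gm,m)\geqslant B(gh,h')\qquad (h,h'\in W,\ \|h\|,\|h'\|\leqslant\delta).$$

Each $g$ preserves a nondegenerate form on $W$, so its determinant on $W$ is $\pm1$. The determinants of the forms $B(g\cdot,\cdot)$ on $W$ thus have the same nonzero absolute value, and their norms stay away from $0$. Consequently $\inf_gB(gm,m)>0$.

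Suppose that $W^\perp\neq\{0\}$. A common complex eigenvector of $\mathcal G$ provides an invariant subspace $Y\subset W^\perp$, identified with $\mathbb R$ or $\mathbb C$, on which each $g$ is multiplication by a scalar. If one of these scalars has modulus different from $1$, invariance forces $B$ to vanish on $Y$. Otherwise the orbits in $Y$ are bounded. In both cases $B(gy,y)$ is bounded in $g$ for a fixed $y\in Y\setminus\{0\}$.

Now $a:=m+\varepsilon y$ belongs to $K^\#$, and $B(ga,a)=B(gm,m)+\varepsilon^2B(gy,y)\geqslant0$ for all $g$ when $\varepsilon>0$ is small. By (7), $a\in W$, which is false. ∎

PROOF OF THEOREM 3: If $q=q^D\leqslant p$, then $D^jp\leqslant q\leqslant p$ for odd $j$.

Conversely, by Lemma 2 the inequality $D^{2k+1}p\leqslant p$ means that $B(T^{-k}z,z')\geqslant0$ for $z,z'\in K_p$. If this holds for all $k\geqslant0$, then (5) shows that $K_p$ is admissible for the group generated by $T$. Proposition 4 and Lemma 2(c) give $q$. ∎

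Proposition 4 also shows that, in finite dimensions, the representation of [**13**] can be made to respect homogeneity or periodicity. Let $Y\neq\{0\}$ be finite dimensional, $X:=Y\times Y^*$, $c(y,y^*):=\langle y^*,y\rangle$ and $f^D(y,y^*):=f^*(y^*,y)$. For a nonempty monotone set $M\subset X$ with indicator function $\iota_M$, put $f_M:=(c+\iota_M)^D$ and $p_M:=f_M^D$. A *similarity* is an affine bijection $g$ of $X$ with $c(gx-gx')=\kappa_gc(x-x')$ for some $\kappa_g>0$.

COROLLARY 5. *In this setting, suppose that $M$ is invariant under a commutative group of similarities. Then there is an autoconjugate $q$ with $f_M\leqslant q\leqslant p_M$ and $(q-c)\circ g=\kappa_g(q-c)$ for every $g$ in the group.*

PROOF: Here $T$ is the identity. Put $[x,t]:=(x,1,c(x)+t)$, so that $B([x,t],[x',t'])=t+t'+c(x-x')$. Since $c\circ g-\kappa_gc$ is affine, the map $[x,t]\mapsto\kappa_g^{-1/2}[gx,\kappa_gt]$ extends to an automorphism of $V$. These automorphisms preserve $B$ and form a commutative group, for which $\{e\}\cup\{[x,0]:x\in M\}$ is admissible. We obtain an invariant cone $K_q$ with $q=q^D\leqslant c+\iota_M$, whence the result. ∎

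By [**5**], the set $\{q=c\}$ is then an invariant maximal monotone extension of $M$.

## 4. EXISTENCE

We call $z\in V$ a *seed* if $s(z)=1$ and $B(T^kz,z)\geqslant0$ for all $k\in\mathbb Z$. Two seeds $z,z'$ are *incompatible* if $B(T^kz,z')<0$ for some $k$.

LEMMA 6. *If $q$ is autoconjugate, the points of $K_q$ with $s=1$ are seeds, and no two of them are incompatible. If $X$ is finite dimensional, every seed belongs to $K_q$ for some autoconjugate $q$.*

PROOF: The first assertion follows from $K_q=K_q^\#=TK_q$. For the second, $\{z,e\}$ is admissible for the group generated by $T$, by (6). Apply Proposition 4 and Lemma 2(c). ∎

In the rest of this section and in the next one, $X$ is finite dimensional. Two incompatible seeds then yield two distinct autoconjugate functions.

By (4), the eigenvalues of $T$ are $\tau$, $1/\tau$ and those of $A$. Let $V_\lambda$ be the generalised eigenspace of $T$ for $\lambda$. As $T$ preserves $B$, the spaces $V_\lambda$ and $V_\mu$ are orthogonal unless $\lambda\mu=1$, and $B$ puts $V_\lambda$ and $V_{1/\lambda}$ in duality (see [**7**] for this standard argument). In particular, $s$ vanishes on every $V_\lambda$ except $V_{1/\tau}$.

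We write $V=V_<\oplus V_=\oplus V_>$ for the real decomposition according as $|\lambda|<1$, $|\lambda|=1$ or $|\lambda|>1$. The subspaces $V_<$ and $V_>$ are isotropic. When $\tau=1$, we let $d\geqslant0$ be the largest integer such that $(T-I)^d\neq0$ on $V_1$.

THEOREM 7. *Let $X$ be finite dimensional. There is no autoconjugate function if and only if the following three conditions hold:*

(a) $\tau=1$;

(b) *$A$ has no positive real eigenvalue other than $1$;*

(c) *$B\big((T-I)^dz,z\big)<0$ for every $z\in V_1$ with $s(z)=1$.*

*Moreover, an autoconjugate function exists whenever $v-u$ is in the range of $E-E^*$. In particular, equation (2) always has a solution.*

The next two lemmas will also serve for uniqueness.

LEMMA 8. *If $\tau\neq1$, there are two incompatible seeds.*

PROOF: The spaces $V_\tau$ and $V_{1/\tau}$ are isotropic, so every vector of $V_{1/\tau}$ with $s=1$ is a seed. Fix such a vector $z_0$.

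Suppose that $\dim V_\tau\geqslant2$. There is $y\in V_\tau\setminus\mathbb Re$ with $Ty=\tau(y+\gamma e)$ for some $\gamma\in\mathbb R$. Changing the sign of $y$ if necessary and adding a multiple of $e$, we arrange that $\gamma\log\tau\geqslant0$ and $B(y,z_0)=-\gamma/2$. Then $B(T^ky,z_0)=\gamma\tau^k(k-\frac12)$. For $z:=z_0+y$, relation (5) gives

$$B(T^kz,z)=\gamma\big(k-\tfrac12\big)\big(\tau^k-\tau^{1-k}\big)\geqslant0,$$

so $z$ is a seed. On $V_{1/\tau}$ the functional $B(z,\cdot)=B(y,\cdot)$ is not proportional to $s$. It is therefore negative at some seed of $V_{1/\tau}$.

Suppose now that $\dim V_\tau=1$. The form $B$ is nondegenerate on $Y:=(V_\tau+V_{1/\tau})^\perp\neq\{0\}$. For $y,y'\in Y$ one has

$$B\big(T^k(z_0+y+re),\,z_0+y'+r'e\big)=r\tau^k+r'\tau^{1-k}+B(T^ky,y'). \tag{8}$$

Thus $z_0+y+re$ is a seed if and only if

$$r\geqslant h(y):=\sup_{k\in\mathbb Z}\frac{-B(T^ky,y)}{\tau^k+\tau^{1-k}} .$$

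The function $h$ vanishes on $Y\cap V_<$ and on $Y\cap V_>$. It is finite on $V_=$, where the powers of $T$ grow at most polynomially. Hence $\operatorname{dom}h$ spans $Y$.

Assume that no two seeds are incompatible, and let $y,y'\in\operatorname{dom}h$. Since $h(ty)=t^2h(y)$, relation (8) gives

$$t^2\tau^kh(y)+tB(T^ky,y')+\tau^{1-k}h(y')\geqslant0\qquad\forall t\in\mathbb R .$$

Therefore $h\geqslant0$ and $|B(T^ky,y')|\leqslant2\sqrt{\tau h(y)h(y')}$. Taking $y'=y$ and using $\tau^k+\tau^{1-k}\geqslant1+\tau$, we get $h(y)\leqslant\frac{2\sqrt\tau}{1+\tau}h(y)$, so that $h(y)=0$. Then $B$ vanishes on $Y$, a contradiction. ∎

LEMMA 9. *If $\tau=1$, $d\geqslant1$ and condition (c) of Theorem 7 fails, there are two incompatible seeds.*

PROOF: We work in $V_1$, where $T=\exp N$ with $N^{d+1}=0$ and $N^d=(T-I)^d$. One has $Ne=0$ and $s\circ N=0$. The maps $\exp(tN)$ preserve $B$, because this is a polynomial identity in $t$ which holds at the integers. Hence $J(z,z'):=B(\ex p(N/2)z,z')$ is a nondegenerate symmetric form for which $N$ is skew. Put

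$$P_{z,z'}(t):=J(\exp(tN)z,z'),\qquad Q(z):=J(N^dz,z)=B\big((T-I)^dz,z\big).$$

Then $B(T^kz,z')=P_{z,z'}(k-\frac12)$, and the polynomial $P_{z,z}$ is even. If $s(z)=1$ and $P_{z,z}$ is bounded below, then $z+re$ is a seed for large $r$, by (6). Such additions change only the constant terms of the polynomials. We distinguish three cases.

*Case 1: $d$ is odd.* Choose $z$ with $s(z)=1$ and $N^dz\neq0$. Replacing $z$ by $z+Ny$ changes $J(N^{d-1}z,z)$ by $-2J(N^dz,y)$, which takes all real values. So

$$\Omega:=\{z:s(z)=1,\ J(N^{d-1}z,z)>0\}$$

is a nonempty open subset of the hyperplane $\{s=1\}$, and it spans $V_1$. There are thus $z,z'\in\Omega$ with $J(N^dz,z')\neq0$. The polynomials $P_{z,z}$ and $P_{z',z'}$ are bounded below, while $P_{z,z'}$ has odd degree. Adding multiples of $e$ gives incompatible seeds.

*Case 2: $d$ is even and $\alpha:=Q(z)>0$ for some $z$ with $s(z)=1$.* Write $P_{z,z}=\alpha\,\psi(\partial_t^2)(t^d/d!)$, where $\psi$ is a polynomial with $\psi(0)=1$. Let $\varphi$ be the Taylor polynomial of degree $d/2$ of $\psi^{-1/2}$, and put $y:=\varphi(N^2)z$. Then $s(y)=1$ and

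$$P_{y,y}=\varphi(\partial_t^2)^2P_{z,z}=\alpha t^d/d!\,.$$

Since $|k-\frac12|\geqslant\frac12$ for integers $k$, the vector $w:=y-\varepsilon e$ is a seed for small $\varepsilon>0$. So is $w':=\exp(-N/2)w$, and $B(w,w')=P_{w,w}(0)=-2\varepsilon<0$.

*Case 3: $d$ is even and $Q\leqslant0$ on $\{s=1\}$.* Then $Q$ is negative semidefinite on $V_1$. As (c) fails, $Q(z)=0$ for some $z$ with $s(z)=1$, and therefore $N^dz=0$. Choose $y$ with $Q(y)<0$ and put $z_\pm:=z\pm tNy$. One has $N^dz_\pm=0$ and $J(N^{d-1}z_+,z_-)=0$. For large $t$,

$$J(N^{d-2}z_\pm,z_\pm)=-t^2Q(y)+O(t)>0,\qquad J(N^{d-2}z_+,z_-)=t^2Q(y)+O(1)<0 .$$

These numbers give the signs of the leading coefficients of $P_{z_\pm,z_\pm}$ and $P_{z_+,z_-}$. If $d=2$, the vectors $z_\pm$ are incompatible seeds. If $d\geqslant4$, they become so after adding multiples of $e$. ∎

PROOF OF THEOREM 7: By Lemma 6 we must decide whether a seed exists. If (a) fails, Lemma 8 applies, so let $\tau=1$.

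If $d=0$, then $z+re$ is a seed for any $z\in V_1$ with $s(z)=1$ and any large $r$; in this case (c) fails. If $d\geqslant1$ and (c) fails, Lemma 9 applies.

If (b) fails, take an eigenvector $y_1$ of $T$ for an eigenvalue $\lambda>0$, $\lambda\neq1$, and $y_2\in V_{1/\lambda}$ with $B(y_1,y_2)=1$. By (5), $y:=y_1+y_2$ satisfies $B(T^ky,y)=\lambda^k+\lambda^{1-k}$. This dominates every polynomial as $|k|\to\infty$. Hence $z+y+re$ is a seed for $z\in V_1$ with $s(z)=1$ and large $r$.

Conversely, suppose that (a), (b), (c) hold and that $z$ is a seed. Write $z=z_1+z_2$, with $z_1\in V_1$ and $z_2$ in the sum of the other generalised eigenspaces. Then $s(z_1)=1$. The series

$$F(t):=\sum_{k\geqslant0}B(T^kz,z)\,t^k=B\big((I-tT)^{-1}z_1,z_1\big)+B\big((I-tT)^{-1}z_2,z_2\big)$$

has nonnegative coefficients, and by (b) its sum has no pole in $(0,1)$. By Pringsheim's theorem it converges on $(0,1)$, so $F\geqslant0$ there. As $t\uparrow1$ the second term stays bounded, while (c) shows that the first tends to $-\infty$. This is a contradiction.

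Finally, for equation (2) the vector $(0,1,0)$ is a seed. The last assertions follow from Lemma 8 and the reduction in Section 2. ∎

When $E$ is symmetric and $\tau=1$, formula (4) gives, in any dimension,

$$(T-I)^2z=\gamma\, s(z)\,e,\qquad \gamma:=\langle v-u,E^{-1}(v-u)\rangle. \tag{9}$$

In finite dimensions the obstruction then reduces to $\gamma<0$.

EXAMPLE 1. On $\mathbb R$ the equation $q(x)=q^*(-x)+x$ has no solution, as was observed in [**9**]. For $\lambda\neq0$, consider on $\mathbb R^3$ the equation

$$q(x_1,x_2,x_3)=q^*(-x_1,\,x_3,\,\lambda x_2)+x_1 .$$

Here $A=\operatorname{diag}(1,1/\lambda,\lambda)$ and (c) holds. So there is a solution if and only if $\lambda>0$ and $\lambda\neq1$. Thus a direct sum of two dualities may have a fixed point although one summand has none.

EXAMPLE 2. For $\tau\neq1$, the equation $q=\tau q^*$ on $\mathbb R$ is solved by $\sqrt\tau\,x^2/2$. It is also solved by the piecewise affine interpolant of $\tau x^2/(1+\tau)$ at the points $\pm\tau^k$, $k\in\mathbb Z$, extended by $0$ at the origin. Lemma 8 shows that such a lack of uniqueness always occurs when $\tau\neq1$.

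## 5. UNIQUENESS

We need an elementary normal form.

LEMMA 10. *Let $X$ be finite dimensional. If the powers $A^k$, $k\in\mathbb Z$, are bounded, there are a scalar product $(\cdot|\cdot)$ and an orthogonal operator $R$ such that $\langle Ex,y\rangle=(Rx|y)$; then $A=R^{-2}$. The powers are bounded if $X$ has no nonzero $A$-invariant isotropic subspace.*

PROOF: Choose a scalar product for which $A$ is orthogonal, and write $\langle Ex,y\rangle=(Fx|y)$. Since $A$ preserves this form, it commutes with $F$. As $F^\top=FA$, the operator $F$ is normal. Its polar decomposition $F=PR$ has commuting factors, and the scalar product $(Px|y)$ has the required property.

Under the last assumption, every invariant subspace $W$ satisfies $W\cap W^\perp=\{0\}$ and so has an invariant complement. Thus $A$ is semisimple. An eigenvalue off the unit circle would produce an invariant isotropic subspace. ∎

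THEOREM 11. *Let $X$ be finite dimensional. There is exactly one autoconjugate function if and only if the following three conditions hold:*

(a) *$\tau=1$, $v-u$ is in the range of $E-E^*$, and $\langle Ex,x\rangle>0$ for all nonzero $x\in\ker(E-E^*)$;*

(b) *the sum $L$ of all the $A$-invariant isotropic subspaces of $X$ is isotropic;*

(c) *if the form induced by $E$ on $L^\perp/L$ is written $(R\cdot|\cdot)$ as in Lemma 10, then $-1$ is not in the multiplicative group generated by the eigenvalues of $R$.*

*The unique solution of (2) is then $\frac12(\bar x|\bar x)$ on $L^\perp$, where $\bar x$ is the class of $x$ modulo $L$, and $+\infty$ elsewhere.*

Under (b) the quotient has no nonzero invariant isotropic subspace, so Lemma 10 does apply to it. The proof shows that (c) does not depend on the choice of $R$. It is vacuous when $L^\perp=L$.

PROOF: We begin with three observations about equation (2).

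First, $T(x,s,r)=(Ax,s,r)$ for this equation. Hence every solution satisfies $q\circ A=q$, and $(x,1,r)$ is a seed if and only if $2r\geqslant\sup_k\langle EA^kx,x\rangle$.

Second, let $H\subset X$ be invariant and isotropic. A solution on $H^\perp/H$ lifts to a solution on $X$, taken to be $+\infty$ outside $H^\perp$. Conversely, a solution which is invariant under translations by $H$ is such a lift. Both facts are immediate from $q(x)=\sup_y\big(\langle Ex,y\rangle-q(y)\big)$.

Third, *if $\langle Ex,y\rangle=(Rx|y)$ with $R$ orthogonal, the solution is unique if and only if the eigenvalues of $R$ do not generate $-1$.* Indeed, $\frac12(x|x)$ is a solution. By Lemma 6 the pointwise infimum of all solutions is

$$h(x)=\tfrac12\sup_{k\in\mathbb Z}(R^{2k+1}x|x).$$

Comparable solutions are equal, since $D$ reverses the order. So uniqueness holds if and only if $h(x)=\frac12(x|x)$ for all $x$.

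Regard the list $\lambda$ of eigenvalues of $R$ as a point of a torus, and test with a vector having a nonzero component in each eigenspace. The equality then means that the unit element lies in the closure of the odd powers of $\lambda$. Equivalently, $\lambda$ belongs to the closed subgroup generated by $\lambda^2$. By Kronecker's theorem, this happens exactly when every character $\chi$ with $\chi(\lambda)^2=1$ satisfies $\chi(\lambda)=1$, that is, when no character takes the value $-1$ at $\lambda$.

*Necessity.* Suppose that $q$ is the only autoconjugate function. By Lemma 8, $\tau=1$. By Lemma 6, the seeds form the convex set $K_q\cap\{s=1\}$.

The map equal to $I$ on $V_=$ and to $-I$ on $V_<\oplus V_>$ preserves the set of seeds. By averaging we find a seed $z\in V_=$. For $y\in V_>$ and $y'\in V_<$, the vectors $z+y$ and $z+y'$ are seeds, so $B(z,z)+B(y,y')\geqslant0$. This forces $V_<=V_>=\{0\}$.

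Thus conditions (a) and (b) of Theorem 7 hold, so its condition (c) fails. Lemma 9 gives $d=0$. In particular $T$ fixes a vector $(x_0,1,r)$, and (4) yields $v-u=(E-E^*)x_0$. We may therefore pass to equation (2), for which again $d=0$.

Now $\ker(E-E^*)=\ker(A-I)$ is a whole generalised eigenspace, so the form is symmetric and nondegenerate on it. If $\langle Ex,x\rangle<0$ for some $x$ in this space, the seeds $(x,1,\frac12\langle Ex,x\rangle)$ and $(0,1,0)$ are incompatible. This proves (a).

If $x$ and $x'$ lie in invariant isotropic subspaces, then $(\pm x,1,0)$ and $(x',1,0)$ are seeds, so $\langle Ex,x'\rangle=0$. This proves (b). Condition (c) follows from the second and third observations.

*Sufficiency.* By (a) we may consider (2). By (b) all the eigenvalues of $A$ have modulus $1$. The range of $A-I$ is orthogonal to its kernel, so (a) shows that the eigenvalue $1$, if present, is semisimple.

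Let $q$ be a solution and $W:=\operatorname{span}\operatorname{dom}q$, an invariant subspace. For $x,y\in\operatorname{dom}q$, the sequence $a_k:=\langle EA^kx,y\rangle$ is bounded above by $q(x)+q(y)$. It has the form $\sum_\lambda P_\lambda(k)\lambda^k$, with polynomials $P_\lambda$ and with $P_1$ constant.

We use an argument familiar from the spectral theory of cone preserving maps ([**17**]). If the largest degree $m$ of the $P_\lambda$ were positive, $k^{-m}a_k$ would differ by $o(1)$ from a nonzero real trigonometric polynomial of mean zero. Its upper limit would be positive, which is impossible. So all the $P_\lambda$ are constant. By bilinearity, $\langle EA^kx,y\rangle$ is bounded on $\mathbb Z$ for all $x,y\in W$.

Put $H:=W^\perp$. Equation (2) shows that $q$ is invariant under translations by $H$. Hence $H\subset W=H^\perp$, so $H$ is isotropic and $H\subset L\subset W$. The powers of $A$ are bounded on $W/H$. By Lemma 10 the form on $W/H$ is $(R'\cdot|\cdot)$, with $R'$ orthogonal.

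The operator $R'$ commutes with $A$ and preserves the form. The subspace $R'(L/H)$ is therefore invariant and isotropic, and so it lies in $L/H$. For $y\in L/H$, isotropy now gives $(R'y|R'y)=0$. Thus $H=L$, and $q$ is the lift of a solution on $L^\perp/L$. That solution is unique by (c). ∎

EXAMPLE 3. Let $R$ be the rotation of the plane through the angle $2\pi\theta$. The equation $q=q^*\circ R$ has exactly one solution if and only if $\theta$ is irrational or is a fraction with odd denominator.

For $\theta=1/3$ the form $(Rx|x)$ is negative definite, and yet $\frac12\|\cdot\|^2$ is the only solution. The indicator function $p$ of a point $x\neq0$ satisfies $p^D\leqslant p$, but it majorises no solution. As $D$ is a conjugacy with a finite coupling function, conditions (A) and (B) of [**13**] hold. Symmetry is therefore needed in [**13**, Proposition 6], and the higher iterates are needed in Theorem 3.

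EXAMPLE 4. For $q(x_1,x_2)=q^*(-x_2,\,x_1+x_2)$, the operator $A$ is a Jordan block with eigenvalue $-1$, and $L=L^\perp=\mathbb R\times\{0\}$. The only solution is the indicator function of this line.

## 6. INFINITE DIMENSIONAL SPACES

Now $X$ is again an arbitrary reflexive space.

PROPOSITION 12. *If the spectral radius of $A$ is less than $\max(\tau,1/\tau)$, there is an autoconjugate function which is finite and continuous at some point.*

PROOF: As $A$ preserves $\langle E\cdot,\cdot\rangle$, its inverse is similar to its adjoint and has the same spectral radius. Hence $\tau\neq1$, the number $1/\tau$ is not in the spectrum of $A$, and $\|A^k\|\leqslant C(\tau^k+\tau^{1-k})$ for $k\in\mathbb Z$.

By (4) there is $z_0$ with $s(z_0)=1$ and $Tz_0=z_0/\tau$. On the complement $Y:=(\mathbb Re+\mathbb Rz_0)^\perp$, the operator $T$ is similar to $A$, and (8) holds. So for large $r_0$ the closed cone generated by $\{z_0+y+re:y\in Y,\ \|y\|\leqslant1,\ r\geqslant r_0\}$ is admissible for the group generated by $T$. It contains $e$ and has interior points. Apply Proposition 4 and Lemma 2(c). ∎

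COROLLARY 13. *Let $X$ be reflexive, let $E=E^*$, and let $\gamma$ be as in (9). There is no autoconjugate function if $\tau=1$ and $\gamma<0$. There is exactly one if $\tau=1$, $u=v$ and $\langle Ex,x\rangle>0$ for all $x\neq0$. In every other case there are at least two.*

PROOF: If $\tau=1$ and $\gamma<0$, then (9) shows that $B(T^kz,z)\to-\infty$ whenever $s(z)=1$. So there is no seed. In the second case, which is treated in [**9**] for Hilbert spaces, every solution of (2) majorises the solution $\frac12\langle Ex,x\rangle$ and hence equals it.

In the other cases, choose a finite dimensional subspace $X_0\neq\{0\}$ on which the form is nondegenerate and which contains $E^{-1}u$ and $E^{-1}v$. If some $x\neq0$ satisfies $\langle Ex,x\rangle\leqslant0$, we require $X_0$ to contain such a vector. Then $D$ splits along $X=X_0\oplus X_0^\perp$.

On $X_0$ there are at least two solutions, by Theorems 7 and 11. On $X_0^\perp$ the duality is homogeneous with $A=I$, and it has a solution. For $\tau\neq1$ this follows from Proposition 12. For $\tau=1$ it follows from Theorem 3 with $p=C\|\cdot\|^2$ and $C$ large. Direct sums of solutions are solutions. ∎

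The spectral assumption of Proposition 12 cannot be dropped, although Theorem 7 needs no such assumption when $\tau\neq1$.

THEOREM 14. *For every $\tau>0$ there is a mapping (1) on a separable Hilbert space, with this value of $\tau$, which has no autoconjugate function.*

PROOF: Fix $\rho>\max(\tau,1/\tau)$. Let $\mathcal H$ be the space of real sequences $(\xi_n)_{n\in\mathbb Z}$ with $\|\xi\|^2:=\sum\rho^{2|n|}\xi_n^2<\infty$. Its dual $\mathcal H^*$, for the pairing $\langle\xi,\eta\rangle=\sum\xi_n\eta_n$, has the weights $\rho^{-2|n|}$. The shift $(S\xi)_n=\xi_{n-1}$ acts on both spaces, preserves the pairing and satisfies $\|S^m\|\leqslant\rho^{|m|}$. Moreover,

$$|\langle\xi,S^m\xi'\rangle|\leqslant\rho^{-|m|}\|\xi\|\,\|\xi'\|\qquad(\xi,\xi'\in\mathcal H). \tag{10}$$

Put $m_i:=3^{i^2}$ and $\varepsilon_i:=1/i!$. By (10),

$$\Phi:=\sum_{i\geqslant1}\varepsilon_i\rho^{m_i}\big(S^{m_i}-S^{-m_i}\big)$$

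is a bounded skew operator from $\mathcal H$ into $\mathcal H^*$ which commutes with $S$. On $V:=\mathcal H\times\mathcal H^*$, the automorphism $\Theta(\xi,\eta):=(S\xi,S(\eta+\Phi\xi))$ therefore preserves the symmetric form

$$J\big((\xi,\eta),(\xi',\eta')\big):=\langle\xi,\eta'\rangle+\langle\xi',\eta\rangle .$$

Put $B(z,z'):=J(\Theta^{-1}z,z')$. The associated operator is $T=\Theta^2$. The vector $e:=\big(0,(\tau^{-n/2})_n\big)$ satisfies $Te=\tau e$ and $B(e,e)=0$.

Let $s:=B(e,\cdot)$. Choose $z_0$ with $s(z_0)=1$ and a closed complement $X$ of $\mathbb Re$ in $\ker s$. In the coordinates $z=x+sz_0+re$, the form $B$ has the shape (3) with the given $\tau$. The corresponding $E$ is an isomorphism because $z\mapsto B(z,\cdot)$ is one. By Lemma 6 it suffices to show that there is no seed.

Let $z=(\xi,\eta)$ with $s(z)=1$, so that $\xi\neq0$. Put $g_l:=\langle\xi,S^l\xi\rangle$; then $g_0>0$. Since $\Theta^jz=(S^j\xi,S^j(\eta+j\Phi\xi))$, for $j>0$ we have

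$$J(\Theta^jz,z)=j\sum_{l\geqslant1}\varepsilon_l\rho^{m_l}\big(g_{j+m_l}-g_{j-m_l}\big)+O(\rho^j).$$

Take $j=m_i$ and apply (10). The terms $g_{j+m_l}$ contribute $O(1)$ to the sum. So do the terms $g_{j-m_l}$ with $l<i$, because $2m_l\leqslant m_i$. Those with $l>i$ contribute at most $\rho^{m_i}\|\xi\|^2\sum_{l>i}\varepsilon_l=o(\varepsilon_i\rho^{m_i})$ in absolute value. Hence

$$\rho^{-m_i}J(\Theta^{m_i}z,z)=-m_i\varepsilon_i\big(g_0+o(1)\big)+O(1)\longrightarrow-\infty .$$

As $m_i$ is odd and $B(T^kz,z)=J(\Theta^{2k-1}z,z)$, the vector $z$ is not a seed. ∎

This example necessarily has $(u,v)\neq(0,0)$, since otherwise $(0,1,r)$ would be a seed for large $r$. We do not know whether the homogeneous equation (2) has a solution for every automorphism $E$ of an infinite dimensional Hilbert space.

## REFERENCES

[1] S. Artstein-Avidan and V. Milman, 'The concept of duality in convex analysis, and the characterization of the Legendre transform', *Ann. of Math.* **169** (2009), 661–674.

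[2] S. Artstein-Avidan, S. Sadovsky and K. Wyczesany, 'A zoo of dualities', arXiv:2110.11308.

[3] G.P. Barker and J. Foran, 'Self-dual cones in Euclidean spaces', *Linear Algebra Appl.* **13** (1976), 147–155.

[4] H.H. Bauschke and X. Wang, 'The kernel average for two convex functions and its application to the extension and representation of monotone operators', *Trans. Amer. Math. Soc.* **361** (2009), 5947–5965.

[5] R.S. Burachik and B.F. Svaiter, 'Maximal monotonicity, conjugation and the duality product', *Proc. Amer. Math. Soc.* **131** (2003), 2379–2383.

[6] N. Ghoussoub, *Self-dual partial differential systems and their variational principles* (Springer, New York, 2009).

[7] I. Gohberg, P. Lancaster and L. Rodman, *Indefinite linear algebra and applications* (Birkhäuser, Basel, 2005).

[8] R.A. Horn and V.V. Sergeichuk, 'Canonical forms for complex matrix congruence and \*congruence', *Linear Algebra Appl.* **416** (2006), 1010–1032.

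[9] A.N. Iusem, D. Reem and S. Reich, 'Fixed points of Legendre-Fenchel type transforms', *J. Convex Anal.* **26** (2019), 275–298.

[10] A.N. Iusem, D. Reem and B.F. Svaiter, 'Order preserving and order reversing operators on the class of convex functions in Banach spaces', *J. Funct. Anal.* **268** (2015), 73–92.

[11] E. Krauss, 'A representation of arbitrary maximal monotone operators via subgradients of skew-symmetric saddle functions', *Nonlinear Anal.* **9** (1985), 1381–1399.

[12] M. Marques Alves and B.F. Svaiter, 'Fixed points of generalized conjugations', arXiv:0802.2276.

[13] J.-P. Penot, 'Autoconjugate functions and representations of monotone operators', *Bull. Austral. Math. Soc.* **67** (2003), 277–284.

[14] J.-P. Penot and C. Zălinescu, 'Some problems about the representation of monotone operators by convex functions', *ANZIAM J.* **47** (2005), 1–20.

[15] D. Reem and S. Reich, 'Fixed points of polarity type operators', *J. Math. Anal. Appl.* **467** (2018), 1208–1232.

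[16] B.F. Svaiter, 'Fixed points in the family of convex representations of a maximal monotone operator', *Proc. Amer. Math. Soc.* **131** (2003), 3851–3859.

[17] J.S. Vandergraft, 'Spectral properties of matrices which have invariant cones', *SIAM J. Appl. Math.* **16** (1968), 1208–1222.
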